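\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Minimax Task Replication for Vehicular Cloud: The Cost of Budget and Delay in Contextual Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicular cloud can meet a task deadline more reliably by sending the task to several vehicles. Chen and Xu modeled this decision as a contextual combinatorial bandit with volatile arms and delayed feedback. For $T$ tasks and $(L,\alpha)$-H\"older completion probabilities on $[0,1]^D$, they obtained regret $O(T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$. Later work lowered the exponent when feedback is immediate. This paper determines the minimax regret, up to constants depending only on $\alpha$ and $D$. Let $\kappa$ be the smallest of the replication budget, the number of vehicles and the inverse cost of a replication, and let $\tau$ be the number of tasks that arrive on average during one deadline. For $\alpha<D$ the minimax regret has order
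\[
\min\Big\{T,\ (\kappa L)^{\frac{D}{2\alpha+D}}T^{\frac{\alpha+D}{2\alpha+D}}+\kappa L\,\tau^{\frac{\alpha}{D}}T^{1-\frac{\alpha}{D}}\Big\}.
\]
In the remaining case $\alpha=D=1$, the last term becomes $\kappa L\tau\sqrt{\log(e+T/(\kappa L\tau))}$. The upper bound is attained by a new algorithm, QUOTA-V, which does not need to know $\tau$. The lower bound holds for all algorithms, and there is no logarithmic gap between the two.
\end{abstract}

\section{Introduction}
In Vehicular Cloud Computing (VCC), a roadside unit (RSU) hands computational tasks to passing vehicles that have idle processors. A vehicle may drive away or lose its connection before it returns a result. The RSU therefore \emph{replicates} a task on several vehicles, and the task is completed if at least one of them answers before the deadline. Each replication has a cost. Its chance of success is an unknown function of side information (context), such as positions and speeds.

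Chen and Xu \cite{CX} cast this problem as a contextual-combinatorial multi-armed bandit (CC-MAB) and designed the algorithm DATE-V. Their main result \cite[Prop.~2]{CX} is the regret bound $O(T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$, which they also extend to delayed feedback. For Lipschitz completion probabilities and immediate feedback, Nika, Elahi and Tekin \cite{Nika} later brought the worst-case exponent arbitrarily close to $\frac{D+1}{D+2}$. These results leave open how the regret must scale with the two features that distinguish task replication: the number of replications and the feedback delay.

Three difficulties arise. First, when $\kappa$ replications are selected together, their discretization errors can add up to $\kappa$ times the error of one. Their statistical errors add up more slowly, because many replications are useful only when each has a small mean and hence a small variance. Second, vehicles come and go, so the RSU cannot choose which contexts to sample. Every region of the context space can bring a burst of tasks that must be served before its results return. Third, confidence intervals that hold everywhere at once lose logarithmic factors.

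We address these difficulties with QUOTA-V (QUota-based Optimistic TAsk replication for Vehicular cloud). It refines a region as soon as a quota of replications has been \emph{sent} there, and it relies on a coarser region until the results arrive. Our contributions are the following.

1) With non-delayed feedback, QUOTA-V has regret $O((\kappa L)^{\frac{D}{2\alpha+D}}T^{\frac{\alpha+D}{2\alpha+D}})$ for every context sequence. The bound has no logarithmic factor and is sublinear in the budget (Proposition~\ref{prop:nodelay}).

2) Delay adds $O(\kappa L\tau^{\alpha/D}T^{1-\alpha/D})$ when $\alpha<D$. When $\alpha=D=1$, a slope correction limits the addition to $O(\kappa L\tau\sqrt{\log(e+T/(\kappa L\tau))})$ (Proposition~\ref{prop:delay}).

3) We prove a matching lower bound, jointly in the horizon, budget, replication cost, number of vehicles, H\"older constant and delay (Proposition~\ref{prop:lower}).

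Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents the algorithm and the results, Section~\ref{sec:compare} compares them with known bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
Combinatorial bandits without contexts were applied to vehicular task replication in \cite{Sun18,Sun20}. The contextual model with volatile arms is due to \cite{CXL,CX}. The closest later result is ACC-UCB \cite{Nika}, which discretizes the context space adaptively. For Lipschitz means its regret is $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$ for every $\epsilon>0$, where the instance-dependent dimension $\bar D$ equals $D$ in the worst case. It assumes immediate feedback. The exponent $\frac{\alpha+D}{2\alpha+D}$, adaptive partitions and lower bounds built from independent local perturbations are classical when one arm is played per round \cite{Kleinberg,Slivkins,PR}. Our use of lower confidence at finer precision, which removes the logarithm, follows the idea of \cite{AB,PR}.

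The role of the variance in At-Least-One rewards is known for finitely many arms. Merlis and Mannor \cite{MM} capture it by Gini-weighted smoothness, and Vial et al.\ \cite{Vial} use it for cascading bandits. Our Lemma~\ref{lem:lip} is a form of Gini-weighted smoothness. We express it through a shifted square-root transform in the style of Anscombe \cite{Anscombe}, with the shift chosen to control the discretization error as well.

Delay has a small additive cost when contexts are i.i.d.\ \cite{Dudik}, and in Lipschitz bandits where every arm is always available \cite{LCH}. Neither condition holds here. Levy et al.\ \cite{Levy} treat adversarial contexts with one arm per round. They bound the cost of delay through the stability of a regression oracle, and our analysis likewise charges delay to the movement of a predictor. Basing exploration on samples that have been requested but not yet observed appears in \cite{Desautels} and in DATE-V.

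For noiseless online prediction of a Lipschitz function of one variable, the optimal total absolute error over $m$ trials is $\Theta(\sqrt{\log m})$ \cite{KL,Long}. This is the phenomenon behind our case $\alpha=D=1$, and our lower bound in that case adapts the multiscale construction from this line of work. Our upper bound must cope with noisy averages over uncontrolled contexts. It uses a dyadic square-function estimate of the type due to Dorronsoro \cite{Dorronsoro} and Jones \cite{Jones}, which we prove in the form needed.

\section{System Model}\label{sec:model}
\subsection{System Overview}
An RSU receives tasks $t=1,\dots,T$. Task $t$ comes with a finite set $\V^t$ of possible replications, one per available vehicle, a context $\phi^t_v\in\Phi=[0,1]^D$ for each $v\in\V^t$, and a budget $b^t\le B$. We have $|\V^t|\le V^{\max}$, where $V^{\max}\ge2$ may be infinite. As in \cite{CX}, the sequence of sets, contexts and budgets is arbitrary. It is fixed in advance and revealed one task at a time. The RSU selects $\A^t\subseteq\V^t$ with $|\A^t|\le b^t$.

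\subsection{Replication Quality and Feedback Delay}
The \emph{quality} $q^t_v\in\{0,1\}$ indicates whether replication $v$ would meet the deadline. The qualities are independent, with $\E q^t_v=\mu(\phi^t_v)$ for an unknown function $\mu:\Phi\to[0,1]$.

Tasks arrive at times $a_1\le a_2\le\cdots$, either periodically or as a Poisson process, with rate $\lambda$ and independently of the qualities. Let $L^{\max}$ be the maximum deadline. The qualities of the replications in $\A^t$ are reported at time $a_t+L^{\max}$, so a task $t'>t$ can use them if $a_{t'}\ge a_t+L^{\max}$. Earlier reports can be ignored, so they do not affect our upper bounds. Put
\[
\tau=\lambda L^{\max},\qquad W_t=|\{t':t<t'\le T,\ a_{t'}<a_t+L^{\max}\}|.
\]
Non-delayed feedback is the case $\tau=0$. The upper bounds use only the property
\begin{equation}\label{eq:W}
\E[W_t\mid a_1,\dots,a_t]\le\tau .
\end{equation}

\subsection{Problem Formulation}
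A replication costs $\eta\in[0,1/2]$. The expected reward of $\A\subseteq\V^t$ is
\begin{equation}\label{eq:reward}
u^t(\mu,\A)=1-\prod_{v\in\A}\big(1-\mu(\phi^t_v)\big)-\eta|\A| .
\end{equation}
Let $\A^{*,t}$ maximize \eqref{eq:reward} subject to $|\A|\le b^t$. The regret is
\[
R(T)=\E\sum_{t=1}^T\big(u^t(\mu,\A^{*,t})-u^t(\mu,\A^t)\big).
\]
A set with more than $1/\eta$ elements is worse than the empty set. Hence $|\A^{*,t}|$ is at most the \emph{effective budget}
\[
\kappa=\min\{B,\ V^{\max},\ \lfloor1/\eta\rfloor\},\qquad 1/0:=\infty .
\]
For any given $\mu$ and budget, \eqref{eq:reward} is maximized by adding replications in decreasing order of expected quality, as long as the budget allows and the marginal reward is positive \cite[Prop.~1]{CX}.

\section{Minimax Optimal CC-MAB for Task Replication}\label{sec:alg}
\subsection{Context Partition and Quality Transform}
For $j\ge0$, partition $\Phi$ into $N_j=(2^jh)^D$ equal cubes of \emph{level} $j$, where $h$ is an integer parameter. We write $j(p)$ for the level of a cube $p$ and $p'$ for its parent. Every cube has $2^D$ children. Level $j$ has a precision $\epsilon_j$ and a quota $n_j$.

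Qualities are estimated on the scale of the increasing function
\[
\psi(x)=\sqrt{x+1/\kappa}-\sqrt{1-x+1/\kappa},\qquad x\in[0,1].
\]
We extend $\psi^{-1}$ to $\mathbb R$ by the value $0$ below $\psi(0)$ and the value $1$ above $\psi(1)$.

\subsection{The QUOTA-V Algorithm}
QUOTA-V maintains a partition of $\Phi$ into \emph{open} cubes, initially those of level 1. Each selected replication is \emph{enrolled} in the open cube $p$ containing its context, unless $p$ already has $n_{j(p)}$ enrolled replications. At the end of task $t$, every open cube with a full quota is \emph{closed}, and its children are opened. Such a cube is also \emph{resolved} from time $a_t+L^{\max}$ on, when all its enrolled qualities are known. A parent is resolved no later than its children. The cubes of level 0 count as closed and resolved from the start.

Each closed cube $p$ has a predictor $g_p:p\to\mathbb R$, which the RSU can compute once $p$ is resolved. At level 0 we put $y_p=0$. At other levels we put $y_p=\psi(\hat\mu_p)$, where $\hat\mu_p$ is the average enrolled quality. If $\alpha<D$, with $\alpha$ the H\"older exponent introduced below, the predictor is the constant $g_p\equiv y_p$.

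If $\alpha=D=1$, the predictor also has a slope:
\begin{equation}\label{eq:affine}
g_p(\phi)=y_p+s_p(h\phi-x_p).
\end{equation}
At level 0, $s_p=0$ and $x_p$ is $h$ times the midpoint of $p$. At level $j\ge1$, $x_p$ is the average of $h\phi$ over the enrolled contexts, and
\begin{equation}\label{eq:slope}
\iota_p=y_p-y_{p'}-s_{p'}(x_p-x_{p'}),\qquad
s_p=\clip_{[-1,1]}\Big(s_{p'}+\sgn(x_p-x_{p'})\frac{\iota_p}{\epsilon_{j-1}}\Big).
\end{equation}

When task $t$ arrives, let $\pi_t(\phi)$ be the smallest closed cube containing $\phi$, and let $\hat\pi_t(\phi)$ be the smallest resolved one. The index of $\phi$ is
\begin{equation}\label{eq:index}
\hat\theta^t(\phi)=g_{\hat\pi_t(\phi)}(\phi)+3\epsilon_{j(\pi_t(\phi))}.
\end{equation}
Thus the prediction comes from results that have returned, while the exploration bonus shrinks as soon as replications have been sent. All ties are broken by a fixed rule.

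\begin{algorithm}[htb]
\caption{QUOTA-V}
\begin{algorithmic}[1]
\State \textbf{Input}: $\kappa$, $h$, $(\epsilon_j)$, $(n_j)$.
\State \textbf{Initialization}: close and resolve level 0; open level 1.
\For{$t=1,\dots,T$}
\State Compute $g_p$ for the newly resolved cubes, parents first.
\State Observe the contexts and compute their indices by \eqref{eq:index}.
\State Select $\A^t$ maximizing $u^t(\psi^{-1}\circ\hat\theta^t,\A)$ subject to $|\A|\le\min\{b^t,\kappa\}$.
\State Enroll the selected replications; close the full cubes and open their children.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Parameter Design and Regret Analysis}
\begin{assumption}[H\"older Condition]\label{ass}
For known $L\ge1$ and $\alpha\in(0,1]$, all $\phi,\phi'\in\Phi$ satisfy $|\mu(\phi)-\mu(\phi')|\le L\|\phi-\phi'\|^\alpha$, with the Euclidean norm.
\end{assumption}
An exponent above 1 would force $\mu$ to be constant. Write
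\[
d=D/\alpha,\qquad\Lambda=\kappa L,\qquad\rho_0=(\Lambda^d/T)^{\frac1{d+2}},\qquad\rho_1=\Lambda(\tau/T)^{\frac1d}.
\]
We choose
\begin{equation}\label{eq:param}
\begin{gathered}
h=\big\lceil\sqrt D(\sqrt\kappa L)^{1/\alpha}\big\rceil,\qquad\epsilon_j=2^{-\alpha j},\qquad J=\min\{j\ge1:\sqrt\kappa\,\epsilon_j\le\rho_0\},\\
w_j=2^{-(J-j)^+/8},\qquad n_j=\big\lceil w_j^{-4}\epsilon_j^{-2}\big\rceil .
\end{gathered}
\end{equation}
The factor $w_j^{-4}$ makes the few coarse cubes very reliable. Refinement continues beyond level $J$, so an overestimated cube cannot be exploited indefinitely. No parameter depends on $\tau$.

Throughout, $C$ and $c$ denote positive constants that depend only on $\alpha$ and $D$ and may change from line to line.

\begin{proposition}[Regret Upper Bound]\label{prop:nodelay}
Under Assumption~\ref{ass} and with non-delayed feedback, QUOTA-V with the parameters \eqref{eq:param} satisfies $R(T)\le C\min\{T,G_0\}$, where
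\[
G_0=T\rho_0=(\kappa L)^{\frac{D}{2\alpha+D}}\,T^{\frac{\alpha+D}{2\alpha+D}} .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

\subsection{QUOTA-V with Delayed Feedback}
A cube waits for about $\tau$ tasks between closing and resolution. The loss during this wait is controlled by the distance between its predictor and that of its parent. Adding up these distances gives the cost of delay. Define $G_1=0$ for $\tau=0$, and otherwise
\[
G_1=\begin{cases}
\kappa L\,\tau^{\alpha/D}\,T^{1-\alpha/D},&\alpha<D,\\[2pt]
\kappa L\,\tau\sqrt{\log\big(e+T/(\kappa L\tau)\big)},&\alpha=D=1.
\end{cases}
\]

\begin{proposition}[Regret with Delayed Feedback]\label{prop:delay}
Under Assumption~\ref{ass}, for every $\tau\ge0$, QUOTA-V with the parameters \eqref{eq:param} satisfies $R(T)\le C\min\{T,\,G_0+G_1\}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\textbf{Remark}: Lemma~\ref{lem:lip} is proved for any nondecreasing $[0,1]$-valued function of the selected qualities, and the At-Least-One rule plays no other role in the upper bounds. They therefore hold for every known reward of this kind, such as coded computation that needs several results, provided that the maximization in the algorithm is exact.

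\subsection{Optimality of QUOTA-V}
Fix $T,B,V^{\max},\eta,L,\alpha,D,L^{\max}$ and the arrival process. An instance consists of a function $\mu$ satisfying Assumption~\ref{ass} and a sequence of replication sets, contexts and budgets. Let $R^*(T)$ be the infimum, over all randomized algorithms, of the largest regret over all instances.

\begin{proposition}[Minimax Regret]\label{prop:lower}
For all $T\ge1$, $B\ge1$, $V^{\max}\ge2$, $\eta\in[0,1/2]$, $L\ge1$ and $\tau\ge0$,
\[
c\min\{T,\,G_0+G_1\}\ \le\ R^*(T)\ \le\ C\min\{T,\,G_0+G_1\}.
\]
\end{proposition}
\begin{proof}The upper bound is Proposition~\ref{prop:delay}. For the lower bound see Appendix~\ref{app:C}.\end{proof}

\section{Performance Comparison}\label{sec:compare}
\subsection{Impact of Horizon}
Proposition~\ref{prop:nodelay} lowers the exponent of DATE-V from $\frac{2\alpha+D}{3\alpha+D}$ to $\frac{\alpha+D}{2\alpha+D}$. For $\alpha=1$, it removes the factor $T^\epsilon$ and all logarithms from the worst-case bound of ACC-UCB. It does not subsume the guarantee of ACC-UCB on instances with $\bar D<D$.

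Unlike DATE-V, our algorithm takes $L$ as an input. If $L$ is unknown, using $\log T$ in its place is valid for $T\ge e^L$ and costs at most a factor $\log T$.

\subsection{Impact of Budget}
The bound of \cite[Prop.~2]{CX} grows linearly in $B$ and also contains $\sum_{k=1}^B\binom{V^{\max}}{k}$. The optimal growth is $\kappa^{D/(2\alpha+D)}$ in the learning term. For $\alpha<D$ it is linear in $\kappa$ in the delay term. Both terms stop growing once $B$ exceeds $1/\eta$.

\subsection{Impact of Delay}
Let $\alpha<D$. Then $G_1\le G_0$ if and only if
\[
\tau\le T^{\frac{2\alpha}{2\alpha+D}}(\kappa L)^{-\frac{2D}{2\alpha+D}} .
\]
Below this threshold, delay changes the minimax regret by at most a constant factor.

For comparison, take $B=L=1$, $V^{\max}=2$ and periodic arrivals. Levy et al.\ \cite{Levy} give regret $O(\sqrt{(1+\tau)T\log|\Pi|})$ against a finite policy class $\Pi$. An $\epsilon$-net of the H\"older class has $\log|\Pi|=O(\epsilon^{-d})$, which leads to $O(T((1+\tau)/T)^{1/(d+2)})$. Our bound is polynomially smaller whenever $\tau=T^\gamma$ with $0<\gamma<1$.

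The lower bound also shows that the delay term $O(\tau T^{\frac{2\alpha}{3\alpha+D}}\log T)$ in \cite[Prop.~3]{CX} cannot hold uniformly over delays and context sequences. In the same example, let $\alpha=1$, $D=5$ and $\tau=\sqrt T$. That proposition would give regret $O(T^{7/8}\log T)$, whereas $R^*(T)\ge cT^{9/10}$. Its proof counts one waiting period per increment of the control function, but each cube can cause a separate one. There is no conflict when $\tau$ is fixed.

\section{Conclusion}\label{sec:conclusion}
We determined the minimax regret of contextual task replication with delayed feedback, up to constants that depend only on the smoothness exponent and the dimension. It is the sum of a learning term and a delay term, capped at $T$, and one algorithm attains it for every delay. The analysis assumes independent qualities and contexts that do not react to the decisions of the RSU. Relaxing these assumptions, and finding instance-dependent versions of the bounds, remain open.

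\appendices
\section{Proof of Proposition~\ref{prop:nodelay}}\label{app:A}
The lemmas of this appendix hold for every $\tau$. Since $\eta\kappa\le1$, each task has regret at most 2. We may therefore assume $\rho_0<1$.

Put $\theta=\psi\circ\mu$ and $\Delta_j=\sqrt\kappa\,\epsilon_j$. As $L\ge1$, the choices \eqref{eq:param} give
\begin{equation}\label{eq:N}
N_j\le C(\Lambda/\Delta_j)^d,\qquad\rho_0/2<\Delta_J\le\rho_0,\qquad N_J\le CT\rho_0^2 .
\end{equation}
On a cube of level $j$, the function $\mu$ varies by at most $\epsilon_j/\sqrt\kappa$. Direct calculation gives
\begin{equation}\label{eq:psi}
|\psi|\le1,\qquad 0<\psi'\le\sqrt\kappa,\qquad|\psi''|\le\frac{\kappa^{3/2}}4,\qquad\frac1{\psi'(x)^2}\le8x(1-x)+\frac4\kappa .
\end{equation}
The last inequality uses $2\psi'(x)\ge(\min\{x,1-x\}+1/\kappa)^{-1/2}$.

For $\vartheta:\Phi\to\mathbb R$, write $U^t(\vartheta,\A)=u^t(\psi^{-1}\circ\vartheta,\A)$. Let
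\[
\tilde\theta^t(\phi)=g_{\pi_t(\phi)}(\phi)+3\epsilon_{j(\pi_t(\phi))}
\]
be the index that would be used if every closed cube were resolved. Then $R(T)=\E R_u+\E R_d+\E R_o$, where
\begin{align*}
R_u&=\sum\nolimits_t\big(U^t(\theta,\A^{*,t})-U^t(\tilde\theta^t,\A^{*,t})\big),\\
R_d&=\sum\nolimits_t\big(U^t(\tilde\theta^t,\A^{*,t})-U^t(\tilde\theta^t,\A^t)\big),\\
R_o&=\sum\nolimits_t\big(U^t(\tilde\theta^t,\A^t)-U^t(\theta,\A^t)\big)
\end{align*}
account for underestimation, delay and overestimation. We first prove two properties of $\psi$.

\begin{lemma}[Smoothness of the Reward]\label{lem:lip}
If $|\A|\le\kappa$, then for all $\vartheta,\vartheta'$,
\[
U^t(\vartheta,\A)-U^t(\vartheta',\A)\le\min\Big\{1,\ 3\Big(\sum_{v\in\A}\big[(\vartheta(\phi^t_v)-\vartheta'(\phi^t_v))^+\big]^2\Big)^{1/2}\Big\}.
\]
\end{lemma}
\begin{proof}
The costs cancel, which gives the bound 1. Let $f:\{0,1\}^{\A}\to[0,1]$ be nondecreasing, and let $F(x)=\E f(q)$ for independent Bernoulli variables $q_v$ with means $x_v$. In \eqref{eq:reward}, $f$ is the maximum. We have $0\le\partial_vF\le1$ and $\mathrm{Cov}(f(q),q_v)=x_v(1-x_v)\partial_vF$. The variables $q_v-x_v$ are orthogonal, so Bessel's inequality gives
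\[
\sum\nolimits_vx_v(1-x_v)(\partial_vF)^2\le\mathrm{Var}f(q)\le1/4 .
\]
By \eqref{eq:psi}, the squared gradient of $F$ in the coordinates $\psi(x_v)$ is at most $8/4+4|\A|/\kappa\le6$. Thus $F$ is nondecreasing and $3$-Lipschitz in these coordinates, and the extension of $\psi^{-1}$ preserves both properties. Replace $\vartheta$ by $\max\{\vartheta,\vartheta'\}$ and apply the Lipschitz bound.
\end{proof}

For a cube $p$ that is closed during the run, let $\bar\mu_p$ be the average of $\mu$ over its enrolled contexts, and put $\zeta_p=|y_p-\psi(\bar\mu_p)|$. Put $\zeta_p=0$ if $p$ has level 0 or is never closed.

\begin{lemma}[Estimation Error]\label{lem:noise}
For every $r\ge1$ and every cube $p$ of level $j$, we have $\E\zeta_p^r\le C_r(w_j\epsilon_j)^r$, where $C_r$ depends only on $r$.
\end{lemma}
\begin{proof}
We use Freedman's inequality \cite{Freedman}: if a martingale starts at 0, has increments of absolute value at most 1, and has total conditional variance at most $V$, then its final value $S$ satisfies $\Pr\{|S|\ge x\}\le2\exp(-x^2/(2V+2x))$.

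Let $j\ge1$ and $\gamma=1/\kappa+\inf_{\phi\in p}\min\{\mu(\phi),1-\mu(\phi)\}$. On $p$, the function $\mu$ varies by at most $\epsilon_j/\sqrt\kappa\le1/\kappa+\epsilon_j^2$. Hence a quality with context in $p$ has variance at most $\gamma+\epsilon_j^2$.

Condition on the arrival times and order the pairs $(t,v)$ lexicographically. Whether $(t,v)$ is enrolled in $p$ is determined by the qualities of earlier tasks. So the sum $S$ of $q^t_v-\mu(\phi^t_v)$ over the enrolled pairs satisfies Freedman's conditions with $V=n_j(\gamma+\epsilon_j^2)\ge1$. For $Z=|S|/\sqrt V$ we get $\Pr\{Z\ge z\}\le2\exp(-z^2/(2+2z))$. Each moment of $Z$ is therefore bounded by a constant.

If $p$ is closed, then
\[
\delta:=|\hat\mu_p-\bar\mu_p|=Z\sqrt{(\gamma+\epsilon_j^2)/n_j}\le Zw_j^2\epsilon_j(\sqrt\gamma+\epsilon_j).
\]
Both $\bar\mu_p+1/\kappa$ and $1-\bar\mu_p+1/\kappa$ are at least $\gamma$. Since $|\sqrt a-\sqrt b|\le\min\{|a-b|/\sqrt b,\sqrt{|a-b|}\}$, we obtain $\zeta_p\le2\min\{\delta/\sqrt\gamma,\sqrt\delta\}$. Use the first term if $\sqrt\gamma\ge\epsilon_j$ and the second otherwise. In both cases $\zeta_p\le4(1+Z)w_j\epsilon_j$.
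\end{proof}

For a closed cube $p$ of level $j\ge1$ and $\phi\in p$, \eqref{eq:psi} gives $|\psi(\bar\mu_p)-\theta(\phi)|\le\epsilon_j$. The slope term in \eqref{eq:affine} also has absolute value at most $\epsilon_j$. Therefore
\begin{equation}\label{eq:acc}
|g_p(\phi)-\theta(\phi)|\le2\epsilon_j+\zeta_p .
\end{equation}
This holds at level 0 as well, because $|\theta|\le1=\epsilon_0$. With $p=\pi_t(\phi)$ and $j=j(p)$, it follows that
\begin{equation}\label{eq:sandwich}
-(\zeta_p-\epsilon_j)^+\le\tilde\theta^t(\phi)-\theta(\phi)\le5\epsilon_j+\zeta_p .
\end{equation}

\begin{lemma}[Bound for $\E R_u$]\label{lem:under}
$\E R_u\le CT\rho_0$.
\end{lemma}
\begin{proof}
Fix $t$ and $\phi$, and let $p_j$ be the cube of level $j$ containing $\phi$. By \eqref{eq:sandwich} and Lemma~\ref{lem:noise},
\[
\E\big[(\theta(\phi)-\tilde\theta^t(\phi))^+\big]^2\le\sum_{j\ge0}\frac{\E\zeta_{p_j}^{24}}{\epsilon_j^{22}}\le C\sum_{j\ge0}2^{-3(J-j)^+}\epsilon_j^2\le C\epsilon_J^2 .
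\]
The last step uses $\epsilon_j^2=4^{\alpha(J-j)}\epsilon_J^2$ and $0<\alpha\le1$. The set $\A^{*,t}$ is deterministic and has at most $\kappa$ elements. By Lemma~\ref{lem:lip} and Jensen's inequality, each task contributes at most $C\sqrt\kappa\,\epsilon_J\le C\rho_0$ in expectation.
\end{proof}

\begin{lemma}[Bound for $\E R_o$]\label{lem:over}
$\E R_o\le CT\rho_0$.
\end{lemma}
\begin{proof}
Call a task \emph{regular} if it closes no cube of level at most $J$. At most $\sum_{j\le J}N_j\le2N_J$ tasks are not regular, and each of them contributes at most 1 to $R_o$.

While a cube of level $i$ is open, regular tasks select at most $2n_i$ replications in it. Indeed, fewer than $n_i$ are selected before the closing task. That task adds at most $\kappa$, and it is regular only if $i>J$, in which case $\kappa\le\epsilon_i^{-2}\le n_i$. If $\pi_t(\phi)=p$, then $\phi$ lies in an open child of $p$. So for $p$ of level $j$, the number of pairs $(t,v)$ with $t$ regular, $v\in\A^t$ and $\pi_t(\phi^t_v)=p$ is at most
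\[
2^{D+1}n_{j+1}\le Cw_j^{-4}\epsilon_j^{-2}.
\]

Let $o_p=(5\epsilon_j+\zeta_p-6\epsilon_J)^+$. By \eqref{eq:sandwich}, $\tilde\theta^t(\phi)-\theta(\phi)\le6\epsilon_J+o_{\pi_t(\phi)}$. Lemma~\ref{lem:lip}, the triangle inequality, and the Cauchy--Schwarz inequality over tasks give
\[
R_o\le2N_J+18T\Delta_J+C\sqrt{TQ},\qquad Q=\sum\nolimits_pw_{j(p)}^{-4}\epsilon_{j(p)}^{-2}\,o_p^2 .
\]
For $j\le J$, Lemma~\ref{lem:noise} gives $\E o_p^2\le C\epsilon_j^2$. For $j>J$ we have $o_p\le(\zeta_p-\epsilon_J)^+$, so
\[
\E o_p^2\le\E\zeta_p^{2+2d}/\epsilon_J^{2d}\le C\epsilon_j^2\,2^{-2D(j-J)} .
\]
Since $N_j=2^{D(j-J)}N_J$,
\[
\E Q\le CN_J\Big(\sum_{j\le J}2^{-(D-1/2)(J-j)}+\sum_{j>J}2^{-D(j-J)}\Big)\le CN_J .
\]
Jensen's inequality and \eqref{eq:N} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nodelay}]
Without delay, $\hat\theta^t=\tilde\theta^t$. Since $|\A^{*,t}|\le\min\{b^t,\kappa\}$, the choice of $\A^t$ gives $R_d\le0$. Now add Lemmas~\ref{lem:under} and~\ref{lem:over}.
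\end{proof}

\section{Proof of Proposition~\ref{prop:delay}}\label{app:B}
It remains to bound $\E R_d$ for $\tau>0$. Since $G_1\ge T\rho_1$, we may assume $\rho:=\max\{\rho_0,\rho_1\}<1$. Let $I=\min\{j:\Delta_j\le\rho\}$. Then
\begin{equation}\label{eq:I}
1\le I\le J,\qquad\rho/2<\Delta_I\le\rho,\qquad\tau N_I\le C\tau(\Lambda/\rho_1)^d=CT .
\end{equation}
For a cube $p$ of level $j\ge1$, define its \emph{movement} as $m_p=\sup_{\phi\in p}|g_p(\phi)-g_{p'}(\phi)|$ if $p$ is closed during the run, and as 0 otherwise. By \eqref{eq:acc}, $m_p\le6\epsilon_j+\zeta_p+\zeta_{p'}$. Hence, after enlarging $C_r$,
\begin{equation}\label{eq:m}
\E m_p^r\le C_r\epsilon_j^r\qquad(r\ge1).
\end{equation}

\begin{lemma}[Bound for $\E R_d$]\label{lem:delay}
$\displaystyle\E R_d\le CT\rho+6\tau\sum_{1\le j(p)\le I}\E\min\{1,\sqrt\kappa\,m_p\}$.
\end{lemma}
\begin{proof}
Let $X_t=\sup_\phi|\tilde\theta^t(\phi)-\hat\theta^t(\phi)|$. We have $U^t(\hat\theta^t,\A^{*,t})\le U^t(\hat\theta^t,\A^t)$. Applying Lemma~\ref{lem:lip} to both sets bounds the $t$-th term of $R_d$ by $6\min\{1,\sqrt\kappa X_t\}$.

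Call a cube \emph{pending} if it is closed but not resolved. The two indices have the same bonus. Thus $\tilde\theta^t(\phi)-\hat\theta^t(\phi)$ is the sum of $g_p(\phi)-g_{p'}(\phi)$ over the pending cubes containing $\phi$, of which there is at most one per level. For $j>I$ put $\delta_j=\sqrt{\epsilon_I\epsilon_j}$, so that $\sum_{j>I}\delta_j\le C\epsilon_I$. Define
\[
\Gamma_p=\begin{cases}\min\{1,\sqrt\kappa\,m_p\},&1\le j(p)\le I,\\ \sqrt\kappa\,(m_p-\delta_{j(p)})^+,&j(p)>I.\end{cases}
\]
Then
\[
\min\{1,\sqrt\kappa X_t\}\le C\Delta_I+\sum_{p\text{ pending at task }t}\Gamma_p .
\]

A cube closed by task $t$ is pending at $W_t$ tasks. The variable $\Gamma_p\mathbf 1\{\text{task }t\text{ closes }p\}$ is a function of $a_1,\dots,a_t$ and the qualities. The qualities are independent of the arrival process, so \eqref{eq:W} yields
\[
\E R_d\le CT\rho+6\tau\sum\nolimits_p\E\Gamma_p .
\]
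For $j=j(p)>I$, \eqref{eq:m} gives
\[
\E\Gamma_p\le\sqrt\kappa\,\E m_p^{1+2d}/\delta_j^{2d}\le C\Delta_j(\epsilon_j/\epsilon_I)^d=C\Delta_jN_I/N_j .
\]
These cubes contribute at most $C\tau N_I\sum_{j>I}\Delta_j$, which is at most $CT\rho$ by \eqref{eq:I}.
\end{proof}

When $\alpha=D=1$, the bound \eqref{eq:m} gives the same contribution at every level and loses a full logarithm. The slope update reduces this loss to a square root. In this case put $j_0=\min\{j\ge1:\Delta_j\le1\}$, so that $j_0\le I$.

\begin{lemma}[Movement of the Affine Predictors]\label{lem:slope}
If $\alpha=D=1$, then $\sum_{j_0<j(p)\le I}\E m_p\le Ch\sqrt{I-j_0}$.
\end{lemma}
\begin{proof}
Assume $I>j_0$, since otherwise the sum is empty. Use the variable $x=h\phi\in[0,h]$. Then $\theta$ is $1$-Lipschitz, and level $j$ consists of $h/\epsilon_j$ intervals of length $\epsilon_j=2^{-j}$. Let $\theta_j$ be the piecewise affine interpolant of $\theta$ at their endpoints. For $p$ of level $j$, let $\sigma_p\in[-1,1]$ be the slope of $\theta_j$ on $p$, and put $\beta_p=\sup_{x\in p}|\theta(x)-\theta_j(x)|$.

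\emph{Step 1: total deviation from affine functions.} Let $\omega_p$ be the value of $|\theta-\theta_j|$ at the midpoint of $p$. The children of $p$ have slopes $\sigma_p\pm2\omega_p/\epsilon_j$. Hence
\[
\int_0^h(\theta_{j+1}')^2-\int_0^h(\theta_j')^2=\sum_{j(p)=j}\frac{4\omega_p^2}{\epsilon_j}.
\]
Each integral lies in $[0,h]$, so $\sum_p\omega_p^2/\epsilon_{j(p)}\le h/4$, where the sum is over all levels.

Let $\mathcal D_i(p)$ be the set of intervals of level $j+i$ inside $p$. On such an interval $\tilde p$, the supremum of $|\theta_{j+i+1}-\theta_{j+i}|$ is $\omega_{\tilde p}$. The interpolants converge uniformly to $\theta$, so $\beta_p\le\sum_{i\ge0}\max_{\tilde p\in\mathcal D_i(p)}\omega_{\tilde p}$. By Cauchy--Schwarz, $\sum_i2^{-i/2}\le4$ and $\epsilon_j=2^i\epsilon_{j+i}$,
\[
\frac{\beta_p^2}{\epsilon_j}\le4\sum_{i\ge0}2^{-i/2}\sum_{\tilde p\in\mathcal D_i(p)}\frac{\omega_{\tilde p}^2}{\epsilon_{j+i}} .
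\]
Summing over $p$ gives $\sum_p\beta_p^2/\epsilon_{j(p)}\le4h$. A second use of Cauchy--Schwarz gives
\begin{equation}\label{eq:beta}
\sum_{j_0\le j(p)<I}\beta_p\le2h\sqrt{I-j_0}.
\end{equation}

\emph{Step 2: error of the averages.} For a closed $p$ of level $j\ge j_0$, let $\kappa_p$ be the distance from $y_p$ to the average of $\theta$ over the enrolled contexts. Expand $\psi$ to second order around $\bar\mu_p$. The linear term averages to zero, so \eqref{eq:psi} gives
\[
\kappa_p\le\zeta_p+\frac{\kappa^{3/2}}8\cdot\frac{\epsilon_j^2}\kappa\le\zeta_p+\Delta_j\epsilon_j .
\]
Since $I\le J$ and $\Delta_{j_0}\le1$, Lemma~\ref{lem:noise} yields
\begin{equation}\label{eq:avg}
\E\sum_{p\text{ closed},\ j_0\le j(p)\le I}\kappa_p\le Ch\sum_{j=j_0}^I(w_j+\Delta_j)\le Ch .
\end{equation}

\emph{Step 3: a potential for the slopes.} Let $p$ be closed, of level $j\in(j_0,I]$. The contexts enrolled in $p$ and those enrolled in $p'$ all lie in $p'$. There $\theta$ is within $\beta_{p'}$ of an affine function of slope $\sigma_{p'}$. Consequently,
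\begin{equation}\label{eq:iota}
\iota_p=(\sigma_{p'}-s_{p'})(x_p-x_{p'})+\nu_p,\qquad|\nu_p|\le2\beta_{p'}+\kappa_p+\kappa_{p'} .
\end{equation}
Put $z=|x_p-x_{p'}|/\epsilon_{j-1}\in[0,1]$. Clipping to $[-1,1]$ does not increase the distance to $\sigma_{p'}$. Substituting \eqref{eq:iota} into \eqref{eq:slope} therefore gives
\[
|\sigma_{p'}-s_p|\le(1-z)|\sigma_{p'}-s_{p'}|+|\nu_p|/\epsilon_{j-1}.
\]
Also $\epsilon_{j-1}|\sigma_p-\sigma_{p'}|=2\omega_{p'}\le2\beta_{p'}$. So the potential $E_p=\epsilon_{j(p)}|\sigma_p-s_p|$ satisfies
\[
2E_p\le(1-z)E_{p'}+|\nu_p|+2\beta_{p'} .
\]
Together with \eqref{eq:iota}, this gives
\[
|\iota_p|\le zE_{p'}+|\nu_p|\le E_{p'}-2E_p+2|\nu_p|+2\beta_{p'} .
\]

Sum over the closed intervals of levels in $(j_0,I]$. An interval has two children, so the terms $E_{p'}-2E_p$ add up to at most twice the total potential of the closed intervals of level $j_0$. This is at most $4h$. By \eqref{eq:beta}--\eqref{eq:iota}, the expected sum of the $|\iota_p|$ is thus at most $Ch\sqrt{I-j_0}$.

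Finally, $g_p-g_{p'}=\iota_p+(s_p-s_{p'})(x-x_p)$ on $p$, and $|s_p-s_{p'}|\le|\iota_p|/\epsilon_{j-1}$. Hence $m_p\le\frac32|\iota_p|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
We have $T\rho\le G_0+G_1$. By Lemmas~\ref{lem:under}--\ref{lem:delay}, it suffices to bound
\[
\Sigma=\tau\sum_{1\le j(p)\le I}\E\min\{1,\sqrt\kappa\,m_p\}.
\]
If $\alpha<D$, then $N_j\Delta_j$ grows geometrically with ratio $2^{D-\alpha}>1$. By \eqref{eq:m} and \eqref{eq:I}, $\Sigma\le C\tau N_I\Delta_I\le CT\rho$.

If $\alpha=D=1$, then $h\le2\sqrt\kappa L$ and $2^{j_0}\le2\sqrt\kappa$. So there are at most $8\Lambda$ cubes of level at most $j_0$. Moreover, $2^{I-j_0}=\Delta_{j_0}/\Delta_I\le2/\rho_1=2T/(\Lambda\tau)$. Lemma~\ref{lem:slope} now gives
\[
\Sigma\le8\Lambda\tau+C\tau\sqrt\kappa\,h\sqrt{I-j_0}\le CG_1 .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:C}
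We draw an instance at random before the first task and bound the average regret of an arbitrary algorithm from below. Let $k=\max\{1,\lfloor\kappa/5\rfloor\}$ and $\mu_0=3/(4k)$. Then $\kappa/10\le k\le\kappa$ and $2k\le V^{\max}$.

Every task has budget $k$. It offers $k$ \emph{test} replications with one common context and $k$ \emph{reference} replications with another. All their expected qualities lie in $[\frac5{8k},\frac7{8k}]$. Tasks come in consecutive \emph{blocks}, and the tasks of a block have identical contexts.

\begin{lemma}[Regret of One Task]\label{lem:two}
Fix the reference mean of a task, and let the test mean exceed it by $\xi\delta$, where $\delta>0$ and $\xi$ is a uniform sign. Suppose that the laws of the decision under the two signs have total variation distance at most $1/2$. Then the expected regret of the task is at least $\kappa\delta/110$.
\end{lemma}
\begin{proof}
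Any $k-1$ or fewer replications all fail with probability at least $1/e$. Adding a replication to a set with fewer than $k$ elements increases the reward. Indeed, for $k=1$ the completion probability rises by at least $5/8>\eta$. For $k\ge2$ it rises by at least $\frac5{8ek}>\frac1{5k}\ge\frac1\kappa\ge\eta$.

Let $r_\pm(\A)\ge0$ be the regret of $\A$ when $\xi=\pm1$. Complete $\A$ to a set of size $k$, and let $i$ be the number of test replications in this set. Replacing a worse replication by a better one gains at least $\delta/e$. So $r_+(\A)\ge(k-i)\delta/e$ and $r_-(\A)\ge i\delta/e$. With $P_\pm$ the two laws of the decision, the expected regret is at least
\[
\frac12\sum_{\A}\min\{P_+(\A),P_-(\A)\}\,\frac{k\delta}e\ge\frac{k\delta}{4e}\ge\frac{\kappa\delta}{110}.\qedhere
\]
\end{proof}

\begin{lemma}[Short Blocks]\label{lem:blind}
Let $\tau>0$ and consider a block of length at most $1+\tau/2$. Suppose that, among all contexts and expected qualities up to the end of the block, the sign $\xi$ affects only the test mean of this block. Then every task of the block satisfies the total variation condition of Lemma~\ref{lem:two}.
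\end{lemma}
\begin{proof}
Let $t_0$ be the first task of the block and $t$ any task in it. By Markov's inequality, $\Pr\{a_t-a_{t_0}\ge L^{\max}\}\le(t-t_0)/\tau\le1/2$. Outside this event, no quality from the block is available to task $t$. Couple the two signs by using the same arrival times, the same qualities in earlier blocks and the same internal randomness. The decisions for task $t$ then agree with probability at least $1/2$.
\end{proof}

\begin{lemma}[Single Scale]\label{lem:single}
$R^*(T)\ge\frac T{880}\min\{1,\max\{\rho_0,\rho_1/2\}\}$.
\end{lemma}
\begin{proof}
Let $\varepsilon=\min\{1,\max\{\rho_0,\rho_1/2\}\}$ and put
\[
\delta=\frac{\varepsilon}{8\kappa},\qquad K=\big\lfloor(4\Lambda/\varepsilon)^{1/\alpha}\big\rfloor,\qquad N=\big\lceil(\Lambda/\varepsilon)^d\big\rceil .
\]
The grid $\{0,1/K,\dots,1\}^D$ has at least $(4\Lambda/\varepsilon)^d\ge N+1$ points. Choose distinct grid points $z_0,\dots,z_N$ and independent uniform signs $\xi_1,\dots,\xi_N$. Set $\mu_i=\mu_0+\xi_i\delta$ for $i\ge1$, and
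\[
\mu(\phi)=\min\Big\{1,\ \min_{0\le i\le N}\big(\mu_i+L\|\phi-z_i\|^\alpha\big)\Big\}.
\]
This function satisfies Assumption~\ref{ass}. It has $\mu(z_i)=\mu_i$ because $2\delta\le LK^{-\alpha}$.

Divide the tasks into at most $N$ blocks of length $n=\lceil T/N\rceil$, the last one possibly shorter. Block $i$ has test context $z_i$ and reference context $z_0$. Note that $n-1\le T(\varepsilon/\Lambda)^d$. Fix a task in block $i$ and condition on all signs other than $\xi_i$. We verify the condition of Lemma~\ref{lem:two}.

If $\varepsilon\le\rho_1/2$, then $n-1\le\tau/2$ and Lemma~\ref{lem:blind} applies.

Otherwise $\varepsilon\le\rho_0$, so $(n-1)\varepsilon^2\le1$. The decision depends on $\xi_i$ only through the at most $(n-1)k$ test qualities of earlier tasks in the block. The Kullback--Leibler divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. Hence the divergence between the two laws of the decision is at most
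\[
(n-1)k\,\frac{4\delta^2}{\frac5{8k}\cdot\frac14}\le\frac25(n-1)\varepsilon^2\le\frac25 .
\]
By Pinsker's inequality, their total variation distance is less than $1/2$.

In both cases every task has expected regret at least $\kappa\delta/110=\varepsilon/880$.
\end{proof}

\begin{lemma}[Many Scales]\label{lem:multi}
If $\alpha=D=1$, $\tau\ge1$ and $\rho_1\le1/6$, then $R^*(T)\ge cG_1$.
\end{lemma}
\begin{proof}
Here $\rho_1=\Lambda\tau/T$. Put
\[
n=\lceil\tau/2\rceil,\qquad M=\lceil2\Lambda\rceil,\qquad m=\big\lfloor\log_2\tfrac1{3\rho_1}\big\rfloor\ge1,\qquad H=\big\lceil\sqrt{2m}\,\big\rceil .
\]
For $0\le j<m$, let $\mathcal I_j$ be the partition of $[0,1/2]$ into $M2^j$ intervals of length $l_j=2^{-j}/(2M)$. Give each interval $p$ an independent uniform sign $\xi_p$. Starting from $f_0=0$, define
\[
f_{j+1}(\phi)=f_j(\phi)+\frac LH\sum_{p\in\mathcal I_j}\chi_p\,\xi_p\,\mathrm{dist}(\phi,\mathbb R\setminus p),
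\]
where $\chi_p=1$ if the slope of $f_j$ on $p$ has absolute value less than $L$, and $\chi_p=0$ otherwise.

On a fixed $p\in\mathcal I_j$, the slope of $f_j$ is $L/H$ times the position after $j$ steps of a simple random walk absorbed at $\pm H$. This position has second moment at most $j$, so $\Pr\{\chi_p=0\}\le j/H^2\le1/2$. The function $f_m$ is $L$-Lipschitz and vanishes at the endpoints of the intervals in $\mathcal I_0$. Hence $|f_m|\le Ll_0/2\le1/(8\kappa)$.

Extend $f_m$ to $[1/2,1]$ by a fixed $L$-Lipschitz function that starts at 0 and has range $[-Ll_0/2,Ll_0/2]$. This is possible because $3l_0/2\le1/2$. Set $\mu=\mu_0+f_m$.

Use one block of $n$ tasks for each interval, in order of increasing $j$. This takes at most $nM2^m\le3\Lambda\tau2^m\le T$ tasks. The remaining tasks are arbitrary and have nonnegative regret. For $p\in\mathcal I_j$, the test context is the midpoint $z_p$ of $p$. The reference context is the leftmost point of $[1/2,1]$ at which $\mu$ equals $\mu_0+f_j(z_p)$. All finer terms vanish at $z_p$, so the test mean exceeds the reference mean by $\chi_p\xi_pLl_j/(2H)$.

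The signs of the earlier blocks determine $\chi_p$, the reference mean of block $p$, all contexts up to the end of this block, and all expected qualities in earlier blocks. Condition on these signs. If $\chi_p=1$, Lemmas~\ref{lem:two} and~\ref{lem:blind} apply to each task of the block. Therefore
\[
R^*(T)\ge\sum_{j=0}^{m-1}M2^j\cdot\frac12\cdot n\cdot\frac\kappa{110}\cdot\frac{Ll_j}{2H}=\frac{n\Lambda m}{880H}\ge c\Lambda\tau\sqrt m\ge cG_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Lemma~\ref{lem:single} gives $R^*(T)\ge c\min\{T,G_0+T\rho_1\}$, which is the claim when $\alpha<D$.

Let $\alpha=D=1$. If $\rho_1>1/6$, the same bound gives $R^*(T)\ge cT$. If $\rho_1\le1/6$ and $\tau<1$, then
\[
G_1=T\rho_1\sqrt{\log(e+1/\rho_1)}\le CT\rho_1^{1/3}\le CT(\Lambda/T)^{1/3}=CG_0,
\]
and Lemma~\ref{lem:single} again suffices. In the remaining case, take the larger of the bounds in Lemmas~\ref{lem:single} and~\ref{lem:multi}.
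\end{proof}

\end{document}
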